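\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{When Extra Seeds Meet Hyperedges:\\ The Approximation Threshold of Social Item Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Social Item Maximization Problem (SIMP) asks for $k$ seeds that maximize the spread of an independent cascade on a directed hypergraph with $n$ nodes. Hung et al.\ showed that it is NP-hard to approximate within $n^{1-\epsilon}$. That bound leaves ratios such as $n/\log n$ open, and it does not cover algorithms that exceed the seed budget. In this paper, we settle both issues up to a constant factor. Consider algorithms that use $\beta k$ seeds and obtain a $1/\rho$ fraction of the best spread of $k$ seeds, where $\rho\ge2$. Polynomial time suffices when $\beta\rho=\Omega(n\log(2\rho)/\log n)$. We prove that it does not suffice when $\beta\rho=o(n\log(2\rho)/\log n)$, unless W[1] has randomized fixed-parameter algorithms. In particular, the optimal ratio for SIMP is $\Theta(n)$, and it is $\Theta(n/\beta)$ for every $\beta\le n^{1-\epsilon}$. The same construction shows that $\Theta(n/\log n)$ is the optimal ratio for the smallest seed set that activates every node. The lower bounds hold when all probabilities are 1, and for such instances we prove that the complexity assumption is also necessary.
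\end{abstract}

\section{Introduction}

A viral marketing campaign pays for a few purchases in the hope that they trigger many more. When each purchase is triggered by a single friend, as in the Independent Cascade model, greedy seed selection is within a constant factor of optimal~\cite{KKT}. However, some purchases need several causes at once. For example, a customer may buy a lens only after she owns the camera and a friend has bought the same lens. Hung et al.~\cite{Hung} model such joint causes as the hyperedges of a \emph{Social Item Graph (SIG)}, and call the resulting seed selection problem the \emph{Social Item Maximization Problem (SIMP)}. Their main theorem states that SIMP on $n$ nodes has no $n^{1-\epsilon}$-approximation unless $\mathrm{P}=\mathrm{NP}$. Any seed set is an $n$-approximation.

Two questions remain. First, can the trivial ratio be improved by a growing factor, say to $n/\log n$ or $n/2^{\sqrt{\log n}}$? Such savings are possible for other problems with $n^{1-\epsilon}$ hardness, including independent set~\cite{Hal}. Second, how much does a larger budget help? The hard instances of~\cite{Hung} become trivial when the budget is doubled, since both literals of every variable can then be seeded.

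To treat the two questions together, we call an algorithm a \emph{$(\beta,\rho)$-approximation} if it uses at most $\beta k$ seeds and obtains at least a $1/\rho$ fraction of the optimum for $k$ seeds. We show that the boundary of polynomial time lies at
\[
\beta\rho=\Theta\!\left(\frac{n\log(2\rho)}{\log n}\right).
\]

The lower bound faces two challenges: 1) an algorithm may hold a number of seeds arbitrarily close to linear, so it can buy any small verification gadget outright; and 2) for a tight result, the reduction cannot lose even a logarithmic factor. For the first, we let the cascade check its own input repeatedly while it grows. The active nodes describe a purported clique, and they are alternately pruned and duplicated. A true clique survives pruning and doubles. In a graph with no clique, pruning removes three quarters of the description, so the cascade dies out. For the second, we fold this large hypergraph onto $n$ nodes by hashing, and show that the false activations caused by folding do not sustain themselves.

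The contributions of this paper are the following.
\begin{itemize}
\item A simple algorithm, \emph{Block Enumeration}, is a polynomial-time $(\beta,\rho)$-approximation whenever $\rho\ge2$ and $\beta\rho=\Omega(n\log(2\rho)/\log n)$ (Theorem~\ref{thm:alg}).
\item SIMP has no $o(n)$-approximation unless $\mathrm{FPT}=\mathrm{W}[1]$. This assumption is stronger than $\mathrm{P}\ne\mathrm{NP}$. It cannot be weakened for instances with all probabilities 1, which include the hard instances of~\cite{Hung}, because there the converse also holds (Theorem~\ref{thm:equiv}).
\item Our main result is that no polynomial-time $(\beta,\rho)$-approximation exists when $\beta\rho=o(n\log(2\rho)/\log n)$, under the randomized form of the same assumption (Theorem~\ref{thm:main}).
\item As a consequence, $\Theta(n/\log n)$ is the optimal ratio for activating all nodes with the fewest seeds. This is the minimum key problem for functional dependencies on $n$ attributes (Corollary~\ref{cor}).
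\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} recalls the model. Section~\ref{sec:simp} gives the algorithm and derives the hardness results from two gap lemmas. Section~\ref{sec:construction} builds the instances for the main gap lemma. Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Kempe et al.~\cite{KKT} proved that influence maximization is NP-hard to approximate within $n^{1-\epsilon}$ under general, non-submodular activation rules. Later studies obtained such bounds for restricted rules and networks~\cite{BCNS,Hung,ST}. The closest to Theorem~\ref{thm:equiv} is that of Bazgan et al.~\cite{BCNS}, who exclude the ratio $n^{1-\epsilon}$ for threshold models in fixed-parameter time unless $\mathrm{FPT}=\mathrm{W}[2]$. The usual method is to attach a large reward to a small verifier. Our Lemma~\ref{lem:simple} is a routine use of this method, in which we count only the verifier nodes that become active. Other lower bounds based on, or equivalent to, $\mathrm{FPT}\ne\mathrm{W}[1]$ appear in~\cite{Molter,Exactly}.

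Hardness with extra seeds is related to Target Set Selection, which minimizes the number of seeds that activate a whole graph. Chen~\cite{Chen} proved hardness within $2^{\log^{1-\epsilon}n}$, and Charikar et al.~\cite{CNW} obtained $n^{1/2-\epsilon}$ from a conjecture on planted dense subgraphs. The hypergraph version is the minimum key problem. B\'erczi et al.~\cite{Berczi} give reductions between the two problems, and Nakos et al.~\cite{NNT} study a targeted variant. For the related problem of satisfying a monotone circuit with few true inputs, Marx~\cite{Marx} excluded every ratio depending only on the optimum, and Guruswami et al.~\cite{GLRZ} extended his argument to $n^{o(1)}$ in fixed-parameter time. These results do not locate the threshold up to a constant factor, and they do not bound the spread of a seed set linearly in its size.

Our proofs borrow several ideas. Grouping elements into blocks is a standard way to trade ratio for time~\cite{Hal,CKW}. Separating a short list of candidates by a hash function comes from color coding~\cite{AYZ}, and Marx~\cite{Marx} used it to create gaps. Local consistency between lists of partial assignments is the subject of the Baby PCP and Baby PIH theorems~\cite{BK,GRS}, which concern lists of constant size. Storing a sparse set as a union of hashed positions is the idea of the Bloom filter~\cite{Bloom} and its expander-based relatives~\cite{BMRV}. The new steps here are a consistency test that shrinks lists of polynomial size geometrically, even when some entries are exempt from it (Lemma~\ref{lem:prune}), and its use inside a cascade.

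\section{Social Item Graph Model}
\label{sec:model}

We first recall the model of~\cite{Hung} and then its diffusion process.

\subsection{Social Item Graph}

\begin{definition}
Given a social network and a list of items, a \emph{social item graph} has (customer, item) pairs as nodes. A \emph{hyperedge} $U\to v$ has a nonempty set $U$ of source nodes, a destination node $v$, and an activation probability. The customer of each source is the customer of $v$ or one of her neighbors. An SIG is \emph{unit} if all its probabilities are 1.
\end{definition}

Every directed hypergraph is an SIG with one customer and one item per node, so we describe SIGs simply as hypergraphs. Throughout, $n$ is the number of nodes, $L$ is the length of the input, $[n]=\{1,\dots,n\}$, and logarithms are in base 2.

\subsection{Diffusion Process in Social Item Graph}

At first, only a set $S$ of seeds is active. Once all sources of a hyperedge are active, it gets one independent chance to activate its destination, with its given probability. Active nodes stay active. The \emph{total adoption} $\alpha(S)$ is the expected final number of active nodes, including the seeds. Tossing all coins in advance shows that $\alpha$ is monotone.

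In a unit SIG, call a set \emph{closed} if it contains $v$ whenever it contains the sources of a hyperedge $U\to v$. The final active set is then the \emph{closure} of $S$, that is, its smallest closed superset. It can be computed in polynomial time.

\section{Social Item Maximization}
\label{sec:simp}

\begin{definition}
An instance of SIMP is an SIG with a budget $k\in[n]$, and its optimum is $\alpha^*=\max_{|S|\le k}\alpha(S)$. A \emph{$(\beta,\rho)$-approximation} returns a set $S$ with $|S|\le\beta k$ and $\alpha(S)\ge\alpha^*/\rho$. A randomized algorithm must do so with probability at least $2/3$.
\end{definition}

Here $\beta=\beta(n)$ and $\rho=\rho(n)$ are integers in $[n]$, computable in time polynomial in $n$. The case $\beta=1$ is ordinary approximation.

Our reductions start from \textsc{Clique}: does a given simple graph $H$ on $N$ vertices have $p$ pairwise adjacent vertices? We may assume $4\le p\le N$. Since \textsc{Clique} is W[1]-complete~\cite{DF}, the statement $\mathrm{FPT}\ne\mathrm{W}[1]$ says that it has no algorithm with running time $f(p)N^{O(1)}$ for a computable $f$. The \emph{randomized W[1] hypothesis} says the same for bounded-error randomized algorithms. To match the computability of $f$, we read $a(n)=o(b(n))$ effectively: given $t$, one can compute a threshold beyond which $a(n)\le b(n)/t$.\footnote{The lower bounds hold for the ordinary $o(\cdot)$ if the hypothesis allows arbitrary $f$. The reduction then searches for the first suitable $n$.}

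\subsection{Block Enumeration (BE)}

Let $r=n/(\beta\rho)$. If $k\ge r$, BE returns any $\min\{n,\beta k\}$ nodes. Otherwise, it splits the nodes into $\lceil n/\beta\rceil$ blocks of size at most $\beta$. It estimates the total adoption of every union of $k$ blocks, and returns the union with the largest estimate.

\begin{theorem}
\label{thm:alg}
For $\rho\ge2$, BE is a randomized $(\beta,\rho)$-approximation with running time $(2\ee\rho)^{n/(\beta\rho)}L^{O(1)}$. This is polynomial when $\beta\rho=\Omega(n\log(2\rho)/\log n)$. On unit SIGs, BE is deterministic and the statement also holds for $\rho=1$.
\end{theorem}

\begin{proof}
If $k\ge r$, the seeds alone number at least $n/\rho$. Let $k<r$. There are at most $2n/\beta=2\rho r$ blocks, and hence at most $(2\ee\rho r/k)^k\le(2\ee\rho)^r$ unions. One of them contains an optimal seed set, so its total adoption is at least $\alpha^*$. In a unit SIG we evaluate each union exactly. In general, since there are at most $2^n$ unions, Hoeffding's inequality shows that $O(n^3)$ simulations per union make all estimates accurate within $1/4$ with probability at least $2/3$. The returned set then has total adoption at least $\alpha^*-1/2\ge\alpha^*/2$.
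\end{proof}

\subsection{Hardness Results}

We begin with $\beta=1$, where a short deterministic reduction suffices.

\begin{lemma}
\label{lem:simple}
Given $(H,p)$ and $n\ge pN+p^2$, one can build in time $n^{O(1)}$ a unit SIG with $n$ nodes and budget $k=p$ such that
\begin{itemize}
\item if $H$ has a $p$-clique, then $\alpha^*=n$, and
\item if $H$ has no $p$-clique, then $\alpha^*<p^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Create a node $(i,x)$ for each $i\in[p]$ and $x\in V(H)$, a node $c_{ij}$ for each $1\le i<j\le p$, and further nodes to reach $n$. Add $\{(i,x),(j,x')\}\to c_{ij}$ whenever $x$ and $x'$ are adjacent. Add a hyperedge from the set of all $c_{ij}$ to every other node. If $x_1,\dots,x_p$ is a clique, the seeds $(i,x_i)$ activate everything.

Conversely, suppose that at most $p$ seeds activate all $c_{ij}$. Until this has happened, a node $(i,x)$ is active only if it is a seed. If $t\ge1$ indices $i$ have no seed $(i,x)$, then at least $t(p-1)/2>t$ of the $c_{ij}$ must be seeds, which exceeds the budget. So the seeds are $(1,x_1),\dots,(p,x_p)$, and the $x_i$ form a clique. Without a clique, therefore, at most $p+\binom p2<p^2$ nodes become active.
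\end{proof}

Taking $n=N^{\lceil3/\epsilon\rceil}$ recovers the $n^{1-\epsilon}$ NP-hardness of~\cite{Hung}. The next theorem identifies what is needed to reach $o(n)$.

\begin{theorem}
\label{thm:equiv}
SIMP on unit SIGs has a polynomial-time $(1,\rho)$-approximation for some $\rho=o(n)$ if and only if $\mathrm{FPT}=\mathrm{W}[1]$. It has a randomized one if and only if the randomized W[1] hypothesis fails.
\end{theorem}

\begin{proof}
Suppose that the approximation exists. Compute $n_0$ such that $\rho(n)\le n/p^2$ for all $n\ge n_0$, and apply Lemma~\ref{lem:simple} with $n=\max\{n_0,pN+p^2\}$. The returned set has total adoption at least $p^2$ exactly when $H$ has a $p$-clique. This decides \textsc{Clique} in time $f(p)N^{O(1)}$.

Conversely, suppose that \textsc{Clique} has such an algorithm, and let $r>k$. Some $k$ seeds activate at least $r$ nodes if and only if there are distinct nodes $v_1,\dots,v_r$ and, for each $k<j\le r$, a set $I_j\subseteq[j-1]$ such that $e_j=(\{v_i:i\in I_j\}\to v_j)$ is a hyperedge. Try all of the at most $2^{r^2}$ choices of the sets $I_j$. For each choice, form a graph with one part for each unknown $v_i$ and $e_j$. The part of $v_i$ lists all nodes, and the part of $e_j$ lists the hyperedges with $|I_j|$ sources. Join two candidates from different parts unless they violate one of these conditions: the $v_i$ are distinct; $v_j$ is the destination of $e_j$; and $v_i$ is a source of $e_j$ for $i\in I_j$. The solutions are exactly the cliques of size $2r-k$, and such a clique can be found from the decision algorithm by deleting vertices. So we can find $k$ seeds that activate $r$ nodes, if they exist, in time $g(r)L^{O(1)}$ for a computable $g$.

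We may take $g$ increasing and time-constructible, with $g(r)\ge r^2$. Let $r$ be the largest integer with $g(r)\le n$, or $1$ if there is none, and put $\rho=\lceil n/r\rceil=o(n)$. The search then takes polynomial time. If $k\ge r$ or the search succeeds, we obtain total adoption at least $r\ge n/\rho$. Otherwise $\alpha^*<r\le\rho$, and any seed will do. Both directions carry over to randomized algorithms after the usual error reduction.
\end{proof}

The instances of Lemma~\ref{lem:simple} are solved by $\binom p2$ seeds. The following lemma, proved in Section~\ref{sec:construction}, gives instances that resist almost linearly many.

\begin{lemma}
\label{lem:key}
There are a computable integer function $F=F(p)$ and a randomized algorithm with the following property. Given $(H,p)$, an integer $n\ge\max\{N,F\}$ and $\rho\in[n]$, the algorithm outputs a unit SIG with $n$ nodes and a positive integer $k\le F\log n/\log(2\rho)$ such that
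\begin{itemize}
\item if $H$ has a $p$-clique, then some set of at most $k$ seeds activates all $n$ nodes, and
\item if $H$ has no $p$-clique, then with probability at least $3/4$ we have $\alpha(S)<Fs$ for all $s$ with $k\le s\le n/(F\rho)$ and all $S$ with $|S|\le s$.
\end{itemize}
The running time is $n^{O(1)}$, with an exponent independent of $p$.
\end{lemma}

\begin{theorem}[Main theorem]
\label{thm:main}
Assume the randomized W[1] hypothesis. If
\[
\beta\rho=o\!\left(\frac{n\log(2\rho)}{\log n}\right),
\]
then SIMP has no randomized polynomial-time $(\beta,\rho)$-approximation, even on unit SIGs.
\end{theorem}

\begin{proof}
Suppose that it has one. Given $(H,p)$, compute $n_0$, depending only on $p$, such that $\beta\rho\le n\log(2\rho)/(F^2\log n)$ for all $n\ge n_0$. Apply Lemma~\ref{lem:key} with $n=\max\{N,F,n_0\}$ and $\rho=\rho(n)$. Then $s=\beta k$ satisfies $k\le s\le n/(F\rho)$. Run the approximation, and accept if its output $S$ has $|S|\le s$ and $\alpha(S)\ge n/\rho$.

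If $H$ has a $p$-clique, then $\alpha^*=n$, so we accept with probability at least $2/3$. If it has none, then with probability at least $3/4$ every set of at most $s$ seeds has total adoption below $Fs\le n/\rho$, and we reject. The running time is $f(p)N^{O(1)}$ for a computable $f$, contrary to the hypothesis.
\end{proof}

By Theorem~\ref{thm:equiv}, the conclusion of Theorem~\ref{thm:main} also implies its hypothesis. We record two special cases. A \emph{key} of a unit SIG is a seed set that activates every node.

\begin{corollary}
\label{cor}
Assume the randomized W[1] hypothesis, and consider randomized polynomial-time algorithms.
\begin{enumerate}
\item If $\beta\le n^{1-\epsilon}$ for a constant $\epsilon>0$, then SIMP has a $(\beta,\rho)$-approximation with $\rho=O(n/\beta)$, but none with $\rho=o(n/\beta)$.
\item A minimum key can be approximated within $O(n/\log n)$, but not within $o(n/\log n)$.
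\end{enumerate}
\end{corollary}

\begin{proof}
For part 1, the upper bound follows from Theorem~\ref{thm:alg}. Let $\beta\rho=o(n)$. For each $n$, either $\rho\le n^{\epsilon/2}$ and so $\beta\rho\le n^{1-\epsilon/2}$, or $\log(2\rho)\ge(\epsilon/2)\log n$. Hence Theorem~\ref{thm:main} applies.

For part 2, run BE with $\rho=1$, $\beta=\lceil n/\log n\rceil$ and $k=1,2,\dots$ until it returns a key. This happens at the latest when $k$ is the minimum key size. For the lower bound, use the proof of Theorem~\ref{thm:main} with $\rho=1$ and $\beta=o(n/\log n)$. Its instances have a key of size at most $k$ in one case, and with probability at least $3/4$ no key of size at most $\beta k$ in the other.
\end{proof}

\section{Construction of the Hard SIG}
\label{sec:construction}

This section proves Lemma~\ref{lem:key}. We first describe a tuple of $p$ vertices by short \emph{records}, and show that a local test shrinks every small set of records when $H$ has no clique. We then turn the test into a hypergraph, and finally reduce its number of nodes to $n$.

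We use the following numbers, which depend only on $p$:
\[
c=(2p)^{2p},\qquad C=2p\,c^{p+1},\qquad T=pC^2.
\]
Let $q$ be the least power of two with $q^p\ge n$, and put $Q=q^p$. Thus $n\le Q\le2^pn$. By taking $F$ large enough, we may assume that $n$ exceeds any given computable function of $p$. In particular, we assume $q\ge T$, which implies $q\ge10^{10}p$.

\subsection{Hash Functions}

We use the standard expansion bound for random bipartite graphs twice, so we state it in general form.

\begin{lemma}
\label{lem:hash}
Let $\Omega$ be a nonempty finite set, and let $h_1,\dots,h_D:\Omega\to[M]$ be independent uniformly random functions. Let $\eta,\delta\in(0,1)$ and $\lambda>0$ satisfy $(\eta\lambda/\ee)^{\eta D}\ge2|\Omega|/\delta$. With probability at least $1-\delta$, every $X\subseteq\Omega$ with $|X|\le M/(\lambda D)$ satisfies $|\bigcup_a h_a(X)|\ge(1-\eta)D|X|$.
\end{lemma}

\begin{proof}
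Fix such an $X$ of size $x\ge1$, and reveal its $Dx$ hash values one at a time. Whatever the earlier values are, the next one repeats one of them with probability at most $Dx/M\le1/\lambda$. Failure requires at least $t=\lceil\eta Dx\rceil$ repeats, which has probability at most
\[
\binom{Dx}{t}\lambda^{-t}\le\Big(\frac{\ee}{\eta\lambda}\Big)^{t}\le\Big(\frac{\delta}{2|\Omega|}\Big)^{x}.
\]
Summing over all $X$ gives at most $\sum_{x\ge1}(\delta/2)^x\le\delta$.
\end{proof}

\noindent\textbf{Nested hashes.} For $0\le\ell\le p$, let $\Omega_\ell=[q^{2\ell+2}]$, and regard $V(H)$ as a subset of $\Omega_p$. For each $\ell\in[p]$, draw ten random functions $h_{\ell,1},\dots,h_{\ell,10}:\Omega_\ell\to\Omega_{\ell-1}$. Apply Lemma~\ref{lem:hash} with $M=q^{2\ell}$, $D=10$, $\eta=1/2$, $\lambda=q^\ell/10$ and $\delta=1/(10p)$. Its condition reads $q^{3\ell-2}\ge20p(20\ee)^5$, which holds because $q\ge10^{10}p$. So with probability at least $9/10$,
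\begin{equation}
\label{eq:hash}
\frac1{10}\sum_{a=1}^{10}|h_{\ell,a}(X)|\ge\frac{|X|}2
\qquad\text{for all $\ell\in[p]$ and $X\subseteq\Omega_\ell$ with $|X|\le q^\ell$.}
\end{equation}

\noindent\textbf{Tags.} Since $N\le q^p$, we can give the vertices of $H$ distinct polynomials of degree less than $p$ over $\mathbb F_q$. Fix $T$ distinct points of $\mathbb F_q$. For $b\in[T]$, let $g_b(x)$ be the value of the polynomial of $x$ at the $b$-th point, and let $g_0(x)=0$. Two vertices agree under fewer than $p$ of $g_1,\dots,g_T$, and $p\binom C2<T$. Hence
\begin{equation}
\label{eq:tag}
\text{on every set of at most $C$ vertices, some $g_b$ with $b\in[T]$ is injective.}
\end{equation}

\subsection{Modeling of Cliques by Records}

\begin{definition}
A \emph{view} is specified by a \emph{level} $\ell\in\{0,\dots,p\}$, indices $a_{\ell+1},\dots,a_p\in[10]$, and a \emph{tag index} $b\in\{0,\dots,T\}$. It maps a vertex $x$ to
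\[
\big(h_{\ell+1,a_{\ell+1}}\circ\dots\circ h_{p,a_p}(x),\ g_b(x)\big)\in\Omega_\ell\times\mathbb F_q .
\]
The \emph{open} view has $\ell=p$ and $b=0$. It maps $x$ to $(x,0)$, and we say that it \emph{shows} $x$. A \emph{type} is a tuple $\tau=(\tau_1,\dots,\tau_p)$ of views whose \emph{length}, the sum of their levels, is at most $3p$.
\end{definition}

\begin{definition}
For $\mathbf x\in V(H)^p$, the tuple $\tau(\mathbf x)=(\tau_1(x_1),\dots,\tau_p(x_p))$, labeled with $\tau$, is a \emph{record} of type $\tau$. A record is \emph{legal} if any two of its open positions show adjacent vertices. Two records are \emph{compatible} if they equal $\tau(\mathbf x)$ and $\sigma(\mathbf x)$ for a common $\mathbf x\in V(H)^p$.
\end{definition}

Let $K$ be the number of types, which depends only on $p$. A type with levels $\ell_1,\dots,\ell_p$ has at most $\prod_iq^{2\ell_i+3}\le Q^9$ records. Records can be listed, and compatibility tested, one position at a time in polynomial time.

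We say that $\tau$ \emph{refines} $\sigma$ if $\tau(\mathbf x)$ determines $\sigma(\mathbf x)$. In that case, each record of type $\tau$ is compatible with exactly one record of type $\sigma$, called its \emph{projection}. Projections compose. A type becomes finer when we open a position or replace a tag index $0$ by another index. It becomes coarser when we lower a level by applying one more hash function.

Any small set of records can be shortened at a loss that does not depend on $n$ or $T$.

\begin{lemma}
\label{lem:compress}
Assume \eqref{eq:hash}, and let $Y$ be a set of at most $Q$ records of type $\tau$. Then $\tau$ refines a type $\sigma$ of length at most $p$, with the same tag indices as $\tau$, such that the projection of $Y$ to $\sigma$ has at least $|Y|/c$ elements.
\end{lemma}

\begin{proof}
We show that if $\tau$ has length greater than $p$, then one level can be lowered by one while the projection keeps at least $|Y|/(2p)$ elements. At most $2p$ such steps prove the lemma.

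Let $\ell_1,\dots,\ell_p$ be the levels of $\tau$, let $I=\{i:\ell_i\ge1\}$, and write a record as $((v_1,t_1),\dots,(v_p,t_p))$. For $i\in I$, an \emph{$i$-line} is a maximal set of records of type $\tau$ that agree in everything except $v_i$. As long as some $i$-line contains between $1$ and $q^{\ell_i}$ of the remaining records of $Y$, remove these records and call them an \emph{$i$-group}.

Suppose that a nonempty set remains. For each $i\in I$, every $i$-line that meets this set contains more than $q^{\ell_i}$ of its records. Any nonempty set with this property has at least $\prod_{i\in I}q^{\ell_i}$ elements. This follows by induction on $|I|$: the coordinate $v_i$ takes more than $q^{\ell_i}$ values, and fixing any one of them leaves a nonempty set with the property for $I\setminus\{i\}$. But the product exceeds $q^p\ge|Y|$, a contradiction.

So the groups partition $Y$, and for some $i$ the $i$-groups hold at least $|Y|/p$ records. Different $i$-groups lie on different $i$-lines, so their images stay disjoint when $h_{\ell_i,a}$ is applied to $v_i$. By \eqref{eq:hash}, each $i$-group keeps at least half of its size on average over $a$. Some $a$ therefore leaves at least $|Y|/(2p)$ distinct records.
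\end{proof}

\subsection{Pruning of Records}

The test keeps a record only if it has a compatible partner of every type. Since a seed can keep a record alive without passing the test, we allow a set of exceptions.

\begin{definition}
A \emph{pruning sequence} with \emph{exempt set} $E$ is a chain $B^0\supseteq B^1\supseteq\cdots$ of sets of legal records such that, for $j\ge1$, each record in $B^j\setminus E$ is compatible with some record of every type in $B^{j-1}$.
\end{definition}

Let $R=(2p+4)\lceil\log(4K)\rceil$.

\begin{lemma}
\label{lem:prune}
Assume \eqref{eq:hash}, and suppose that $H$ has no $p$-clique. Every pruning sequence $B^0,\dots,B^R$ with $|B^0|\le Q$ and exempt set $E$ satisfies
\[
|B^R|\le\tfrac14|B^0|+4CK|E|.
\]
\end{lemma}

\begin{proof}
Let $B^j_\tau$ be the set of records of type $\tau$ in $B^j$, and let $\mu_j=\max_\tau|B^j_\tau|$. For a type $\sigma$ of length at most $p$, write $\sigma[i]$ for the result of opening position $i$, and $\sigma[i,i']$ for the result of opening positions $i$ and $i'$. Both are types, since their lengths are at most $3p$.

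\medskip\noindent\textbf{Step 1: passing to a short type without tags.} Let $j\ge1$. We have two moves.

\emph{Shortening.} For any type $\tau$, apply Lemma~\ref{lem:compress} to $B^j_\tau\setminus E$. The projections of these records lie in $B^{j-1}$. So there is a type $\sigma$ of length at most $p$, with the tag indices of $\tau$, such that
\[
|B^j_\tau|\le c\,|B^{j-1}_\sigma|+|E|.
\]

\emph{Opening.} If $\sigma$ has length at most $p$, every record of $B^j_\sigma\setminus E$ is the projection of a record of $B^{j-1}_{\sigma[i]}$. Hence
\[
|B^j_\sigma|\le|B^{j-1}_{\sigma[i]}|+|E|.
\]

Start at $j=2p+4$ with a type attaining $\mu_{2p+4}$, and shorten it. Then, for $i=1,\dots,p$, open position $i$ and shorten again. Opening a position sets its tag index to $0$, and no later move changes that index. After these $2p+1$ moves, of which $p+1$ are shortenings, we reach a type $\sigma$ of length at most $p$ with all tag indices $0$ and
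\begin{equation}
\label{eq:step1}
\mu_{2p+4}\le c^{p+1}\big(|B^3_\sigma|+(2p+1)|E|\big).
\end{equation}

\noindent\textbf{Step 2: a surviving record has many extensions.} For a record $z$ of type $\sigma$, let $X(z)$ be the set of vertices that, for some $i$, are shown at position $i$ by a record of $B^0_{\sigma[i]}$ projecting to $z$. Each such record has only one projection to $\sigma$, so
\begin{equation}
\label{eq:sum}
\sum_z|X(z)|\le\sum_{i=1}^p|B^0_{\sigma[i]}|\le p\mu_0 .
\end{equation}
Call $z$ \emph{spoiled} if it is the projection of an exempt record whose type refines $\sigma$. At most $|E|$ records are spoiled. We claim that every unspoiled $z\in B^3_\sigma$ has $|X(z)|>C$.

Suppose instead that $|X(z)|\le C$. By \eqref{eq:tag}, some $g_b$ is injective on $X(z)$. Let $\sigma^+$ be $\sigma$ with all tag indices set to $b$. No record projecting to $z$ is exempt, including $z$ itself. Hence $z$ is the projection of some $z^+\in B^2_{\sigma^+}$. Let $t_1,\dots,t_p\in\mathbb F_q$ be the tags in $z^+$.

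Fix $i\ne i'$. The record $z^+$ is in turn the projection of some $y\in B^1$ of type $\sigma^+[i,i']$. Since $y$ is legal, it shows adjacent vertices $x$ and $x'$ at positions $i$ and $i'$. They satisfy $g_b(x)=t_i$ and $g_b(x')=t_{i'}$. The type of $y$ refines $\sigma[i]$ and $\sigma[i']$, and $y$ is not exempt. So its projections to these two types lie in $B^0$, and both project to $z$. Thus $x,x'\in X(z)$.

It follows that for each $i$ there is a vertex $x_i\in X(z)$ with $g_b(x_i)=t_i$. By injectivity it is unique, so the pair found above is always $(x_i,x_{i'})$. Then $x_1,\dots,x_p$ are pairwise adjacent, a contradiction. This proves the claim, and \eqref{eq:sum} gives
\[
|B^3_\sigma|\le p\mu_0/C+|E|.
\]

\noindent\textbf{Step 3: iteration.} Substituting into \eqref{eq:step1} and using $C=2pc^{p+1}$, we get
\[
\mu_{2p+4}\le\mu_0/2+2C|E|.
\]
The same bound applies to every tail of the sequence. Applying it $\lceil\log(4K)\rceil$ times yields $\mu_R\le\mu_0/(4K)+4C|E|$. Finally, $|B^R|\le K\mu_R$ and $\mu_0\le|B^0|$.
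\end{proof}

\subsection{A Tree of Pruning Cells}

We now build an auxiliary unit SIG $G'$. Its node set $W$ consists of the triples $(u,j,y)$, where $u\in[n]$ is a \emph{cell}, $j\in\{0,\dots,RK\}$ is a \emph{layer}, and $y$ is a legal record. List the types as $\sigma_1,\dots,\sigma_K$, and continue this list periodically. There are two kinds of hyperedges.
\begin{itemize}
\item \emph{Pruning:} $\{(u,j-1,y),(u,j-1,y')\}\to(u,j,y)$, whenever $y'$ has type $\sigma_j$ and is compatible with $y$. We allow $y'=y$.
\item \emph{Copying:} $\{(u,RK,y)\}\to(u',0,y)$, for each $u'\in\{2u,2u+1\}\cap[n]$.
\end{itemize}
The cells thus form a binary tree with root $1$. We have $|W|\le n(RK+1)K(2^pn)^9$, so we may assume $20|W|\le n^{11}$. Write $\cl$ for closure in $G'$, and put
\[
A=(RK+1)(16CK+2).
\]

\begin{lemma}
\label{lem:tree}
If $H$ has a $p$-clique, then there is a set of $K$ nodes whose closure meets every cell. If $H$ has no $p$-clique and \eqref{eq:hash} holds, then $|\cl(Y)|\le A|Y|$ for every $Y\subseteq W$ with $|Y|\le n$.
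\end{lemma}

\begin{proof}
If $\mathbf x$ lists a clique, the $K$ records $\tau(\mathbf x)$ are legal and pairwise compatible. Seeded in layer $0$ of the root, they pass through every layer of every cell.

For the second statement, let $E_u$ be the set of records that occur in nodes of $Y$ in cell $u$. Then $\sum_u|E_u|\le|Y|$. Enlarge the seed set to all $(u,j,y)$ with $y\in E_u$, which can only enlarge the closure. Let $Z_{u,j}$ be the set of records that are finally active in layer $j$ of cell $u$. Then
\[
Z_{u,0}\supseteq Z_{u,1}\supseteq\dots\supseteq Z_{u,RK}
\qquad\text{and}\qquad
Z_{u,0}=E_u\cup Z_{\lfloor u/2\rfloor,RK},
\]
where the last term is absent for the root. Every active record belongs to some $E_{u'}$, so $|Z_{u,0}|\le|Y|\le Q$.

Any $K$ consecutive pruning steps test every type. Hence the sets $B^j=Z_{u,jK}$ form a pruning sequence with exempt set $E_u$, and Lemma~\ref{lem:prune} applies in each cell. Let $\Sigma=\sum_u|Z_{u,0}|$. Since a cell has at most two children,
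\[
\Sigma\le|Y|+2\sum_u|Z_{u,RK}|\le|Y|+\Sigma/2+8CK|Y|.
\]
Thus $\Sigma\le(16CK+2)|Y|$, and the number of active nodes is at most $(RK+1)\Sigma\le A|Y|$.
\end{proof}

\subsection{Node Reduction}

The hypergraph $G'$ has the required linear bound on spread, but it has too many nodes. We therefore represent each of its nodes by a small subset of $[n]$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $F\ge\max\{45AK,66A^2\}$, and large enough for the assumptions on $n$ made above. Set
\[
D=\left\lceil\frac{44A\log n}{\log(2\rho)}\right\rceil,\qquad k=KD .
\]
Since $\log(2\rho)\le2\log n$, we have $22A\le D\le45A\log n/\log(2\rho)$. So $k$ obeys the stated bound.

Draw $D$ random functions from $W$ to $[n]$, and let $\Gamma(w)$ be the set of their values at $w$. For $Z\subseteq W$, let $\Gamma(Z)=\bigcup_{w\in Z}\Gamma(w)$. Apply Lemma~\ref{lem:hash} with $M=n$, $\eta=1/(4A)$, $\lambda=8\ee A\rho$ and $\delta=1/10$. Its condition holds because $(2\rho)^{D/(4A)}\ge n^{11}\ge20|W|$. So with probability at least $9/10$,
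\begin{equation}
\label{eq:expand}
|\Gamma(Z)|\ge\Big(1-\frac1{4A}\Big)D|Z|
\qquad\text{whenever }|Z|\le\frac{n}{8\ee A\rho D}.
\end{equation}
All random functions can be sampled from fair coins in polynomial time, with total statistical error at most $1/20$. Hence \eqref{eq:hash} and \eqref{eq:expand} both hold with probability at least $3/4$.

Write $\cell(w)\in[n]$ for the cell of $w$. The output SIG has node set $[n]$ and the following hyperedges, all of probability 1:
\begin{itemize}
\item $\Gamma(U)\to v$, for every hyperedge $U\to w$ of $G'$ and every $v\in\Gamma(w)$;
\item $\Gamma(w)\to\cell(w)$, for every $w\in W$.
\end{itemize}
A hyperedge whose destination is among its sources has no effect and may be dropped. Since $|W|\le n^{11}$, the construction takes time $n^{O(1)}$ with an absolute exponent.

\medskip\noindent\textbf{If $H$ has a $p$-clique.} Let $Y$ be the set of $K$ nodes from Lemma~\ref{lem:tree}, and seed $\Gamma(Y)$, which has at most $k$ elements. By induction along the diffusion in $G'$, the hyperedges of the first kind activate $\Gamma(w)$ for every $w\in\cl(Y)$. Since $\cl(Y)$ meets every cell, those of the second kind activate all of $[n]$.

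\medskip\noindent\textbf{If $H$ has no $p$-clique.} Assume \eqref{eq:hash} and \eqref{eq:expand}. Let $k\le s\le n/(F\rho)$ and $|S|\le s$. A set $\Gamma(w)$ may become fully active by accident, and we treat each such accident as a new seed of $G'$. Start with $Y_0=\emptyset$. Given $Y_t$, put
\[
Z_t=\cl(Y_t),\qquad P_t=S\cup\Gamma(Z_t)\cup\cell(Z_t).
\]
If some $w\notin Z_t$ has $\Gamma(w)\subseteq P_t$, set $Y_{t+1}=Y_t\cup\{w\}$ for one such $w$. Otherwise stop.

We have $Z_0=\emptyset$ and $P_0=S$. In each step, every new element of $Z_{t+1}$ adds at most $D+1$ nodes to $P_t$, and the chosen $w$ adds at most one. Therefore
\begin{equation}
\label{eq:P}
|P_t|\le s+(D+1)|Z_t|-Dt.
\end{equation}

Suppose that the process reaches $t=\lfloor2s/D\rfloor+1$. Since $s\ge D$, we have $t\le3s/D\le n$. Lemma~\ref{lem:tree} and $F\ge66A^2>24\ee A^2$ give
\[
|Z_t|\le At\le\frac{3An}{F\rho D}\le\frac{n}{8\ee A\rho D}.
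\]
So \eqref{eq:expand} applies to $Z_t$. Combining it with \eqref{eq:P} and $\Gamma(Z_t)\subseteq P_t$, we obtain
\[
Dt\le s+\Big(1+\frac D{4A}\Big)|Z_t|\le s+At+\frac{Dt}4\le s+\frac{Dt}2 .
\]
This gives $t\le2s/D$, a contradiction.

The process therefore stops at some $t\le2s/D$. At that point, $\Gamma(w)\subseteq P_t$ implies $w\in Z_t$. We check that $P_t$ is closed in the output SIG. If $U\to w$ is a hyperedge of $G'$ and $\Gamma(U)\subseteq P_t$, then $U\subseteq Z_t$, so $w\in Z_t$ and $\Gamma(w)\subseteq P_t$. If $\Gamma(w)\subseteq P_t$, then $w\in Z_t$, so $\cell(w)\in P_t$. Since $S\subseteq P_t$, we conclude that
\[
\alpha(S)\le|P_t|\le s+2D\cdot At\le(4A+1)s<Fs. \qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under the randomized W[1] hypothesis, we have determined up to a constant factor how the seed budget and the approximation ratio of SIMP can be traded in polynomial time. Enumerating unions of blocks is optimal along the whole trade-off. Two questions are left for future work. The reduction for Theorem~\ref{thm:main} uses randomness only to obtain \eqref{eq:hash} and \eqref{eq:expand}, so explicit hash functions with these properties would give the bound for deterministic algorithms under $\mathrm{FPT}\ne\mathrm{W}[1]$. Also, our ratios are measured in the number of nodes, as in~\cite{Hung}, and our hyperedges have up to $2D$ sources. We do not know whether the same trade-off holds with two sources per hyperedge, or for threshold diffusion on ordinary graphs.

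\end{document}
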